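\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\BB{\mathbb B}
\def\err{\operatorname{err}}
\def\vol{\operatorname{vol}}
\def\Prob{\operatorname{Prob}}

\begin{document}
\title{Deep Convolutional Neural Networks and Polynomial Features: The Exact Depth Needed Before Downsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mao, Shi and Zhou approximate composite functions $f\circ Q$, with $Q$ a polynomial of degree $q$ on the unit ball of $\RR^d$, by a convolutional network of filter length $s$ that downsamples once, after $J_1$ layers. They take $J_1$ of order $d^{q+1}/s$. We prove that the smallest positive $J_1$ that works is exactly $\lceil d(d-1)/s\rceil$, for every $q\ge 2$. At this depth their rate of approximation holds with fewer parameters. With one layer less, some polynomial of degree at most seven and norm at most one cannot be approximated within an absolute constant, whatever the weights are and whatever follows the downsampling. The proof rests on a sharp law for continuous dimension reduction. Suppose that every such $Q$ of degree $q$ can be recovered to accuracy $\epsilon$ from the output of some member of a fixed family of continuous maps into $\RR^{d-r}$. The least possible logarithm of the size of the family is of order $r\,d^{q-1}\log(1/\epsilon)$, with constants depending only on $q$.
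\end{abstract}

\section{Introduction}

{\bf Deep convolutional neural networks} (DCNNs) are often described as working in two stages. Convolutions and downsampling compress the input into a short list of features, and later layers compute the output from that list. Mao, Shi and Zhou \cite{MSZ} studied feature extraction for composite functions $f\circ Q$, where $Q$ is a polynomial of degree $q$ on $\RR^d$ and $f$ is univariate. Their network has two structural parameters. The first, $J_1$, is the number of layers before the downsampling, and the second, $N$, governs the size of everything after it. For filter length $s$ they proved that the error tends to zero as $N\to\infty$ if
\begin{equation}\label{theirdepth}
J_1=\left\lceil\frac{n_qd-1}{s-1}\right\rceil,\qquad n_q=\binom{d-1+q}{q}.
\end{equation}
For fixed $q$ this depth is of order $d^{q+1}/s$, and the downsampled layer has more than $n_q$ entries. Since the single number $Q(x)$ determines the target, one may hope to downsample much earlier, to a layer narrower than the input.

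Our first aim is to find how early the downsampling can take place. For every $q\ge2$ the answer is
$$J^*=\left\lceil\frac{d(d-1)}{s}\right\rceil .$$
For $q\ge 7$ the transition is abrupt. The limiting worst-case error is zero from depth $J^*$ on, and at every smaller positive depth it is at least a constant that does not depend on $d$.

Our second aim is to explain this by a result that does not involve convolutions. We determine, up to constant factors, how much information about $Q$ a continuous map must contain if it is to discard $r$ dimensions of the input without losing the value $Q(x)$.

We now recall the network. Let $2\le s\le d$, $\BB=\{x\in\RR^d:|x|\le1\}$ and $\sigma(u)=\max\{u,0\}$. A vector $h\in\RR^D$ is regarded as a sequence on $\ZZ$ supported in $\{1,\dots,D\}$. A {\bf convolutional layer} is a map
\begin{equation}\label{layer}
h\mapsto\sigma(w*h-b)\in\RR^{D+s},\qquad (w*h)_i=\sum_jw_{i-j}h_j,\qquad b_{s+1}=\dots=b_D,
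\end{equation}
with a filter $w$ supported in $\{0,\dots,s\}$ and a bias $b\in\RR^{D+s}$. It has at most $3s+2$ parameters.

\begin{definition}[\cite{MSZ}]
Let $J_1,N\ge1$. Apply $J_1$ convolutional layers to $x\in\BB$ and keep the entries with indices $d,2d,3d,\dots$. This gives the downsampled layer, whose width is
$$k=1+\lfloor J_1s/d\rfloor .$$
Apply $\lceil(2N+3)k/(s-1)\rceil$ further convolutional layers, the last with an unrestricted bias, and call the result $h(x)$. The hypothesis space $\mathcal H_{J_1,N}$ consists of the functions
$$x\mapsto\sum_{j=1}^{2N+3}c_j\,\sigma\big(a\cdot h(x)-t_j\big)$$
obtained from all choices of filters, biases, $a$, $c_j$ and $t_j$.
\end{definition}

In \cite{MSZ} the value $J_1=0$ switches the downsampling off. It creates no bottleneck and is not considered here.

Note that $k\ge d$ if and only if $J_1\ge J^*$. A count of dimensions does not, however, yield a substantial error when $k<d$. The first group of layers is chosen with knowledge of $Q$, and the map $x\mapsto Q(x)$ loses nothing although it has only one output. The main new idea is to apply the Borsuk--Ulam theorem on small spheres around \emph{every} point. This gives a field of directions, possibly very irregular, along which $Q$ must be almost stationary. A convexity argument shows that a random polynomial is extremely unlikely to be almost stationary along any prescribed field of this kind. The probability is small enough for a union bound over all the ways in which a ReLU network can identify inputs.

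\section{Main Results}

The results of this section are proved in Sections \ref{construct}, \ref{cost} and \ref{relu}. We write $\|\cdot\|$ for the uniform norm on $\BB$, and $\mathcal P_q$ for the set of polynomials on $\RR^d$ of degree at most $q$ with $\|Q\|\le1$. Constants with subscript $q$ are positive and depend only on $q$.

\subsection{Rates of approximation at the critical depth}

For $0<\alpha\le1$ let $|f|_{C^{0,\alpha}}$ denote the Lipschitz-$\alpha$ seminorm of $f$ on $[-1,1]$.

\begin{theorem}\label{upper}
Let $2\le s\le d$, $q\ge2$, $J_1\ge J^*$ and $N\ge C_qd^{q-1}\log d$. Then for all $Q\in\mathcal P_q$ and $f\in C^{0,\alpha}[-1,1]$,
$$\inf_{g\in\mathcal H_{J_1,N}}\|g-f\circ Q\|\le 2|f|_{C^{0,\alpha}}N^{-\alpha}.$$
For $J_1=J^*$ the network has at most $CdN$ parameters, with $C$ absolute.
\end{theorem}

Fix $q$ and $\alpha$, and let $|f|_{C^{0,\alpha}}\le1$. Accuracy $\epsilon$ is then reached with
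$$O\big(d^q\log d+d\,\epsilon^{-1/\alpha}\big)$$
parameters. The count in \cite[Theorem 1]{MSZ} is of order $d^{q+1}+d^q\epsilon^{-1/\alpha}$, even if the dependence of its error constant on $Q$ is ignored. So the layers saved in the first group do not reappear in the second. Since $J^*$ does not depend on $q$, Theorem \ref{upper} also shows that $\bigcup_N\mathcal H_{J^*,N}$ is dense in $C(\BB)$.

\subsection{Failure below the critical depth}

\begin{theorem}\label{gap}
There is an absolute constant $c_0>0$ with the following property. For every $d\ge2$ there is a polynomial $Q_d\in\mathcal P_7$ such that, for all $2\le s\le d$, $1\le J_1<J^*$, $N\in\NN$ and $g\in\mathcal H_{J_1,N}$,
\begin{equation}\label{gapbound}
\|g-Q_d\|\ge c_0\qquad\text{and}\qquad \big\|g-|\cdot|^2\big\|\ge \frac{4^{-d^4}}{2d^2}.
\end{equation}
Both bounds remain true if $g$ is an arbitrary function of the downsampled layer.
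\end{theorem}

The second bound is elementary. Together with Theorem \ref{upper} it shows that $J^*$ is the smallest positive depth that can replace (\ref{theirdepth}), for every $q\ge2$. The first bound is the main point. It says that for $q\ge7$ the network cannot treat all polynomial features through a layer narrower than its input, even at one fixed accuracy and in arbitrarily high dimension.

\subsection{The cost of discarding a dimension}

An {\bf encoder} is a continuous map $E:\BB\to\RR^k$. Its error on a polynomial $Q$ is
\begin{equation}\label{errdef}
\err(Q,E):=\inf_{\Phi:\RR^k\to\RR}\|Q-\Phi\circ E\|=\frac12\sup\big\{|Q(x)-Q(x')|:E(x)=E(x')\big\}.
\end{equation}
No regularity is required of the decoder $\Phi$. The identity follows by taking $\Phi$ to be the midpoint of the range of $Q$ on each fiber of $E$. Let $\mathcal M_q(d,r,\epsilon)$ be the least size of a family of encoders into $\RR^{d-r}$ such that every $Q\in\mathcal P_q$ has $\err(Q,E)\le\epsilon$ for some member $E$.

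\begin{theorem}\label{law}
Let $q\ge2$, $d\ge2q$, $1\le r\le d-1$ and $0<\epsilon\le\epsilon_q$. Then
$$c_q\,r\,d^{q-1}\log\frac1\epsilon\ \le\ \log\mathcal M_q(d,r,\epsilon)\ \le\ C_q\,r\,d^{q-1}\log\frac1\epsilon .$$
\end{theorem}

Each discarded dimension therefore costs the encoder about $d^{q-1}\log(1/\epsilon)$ bits, although the decoder knows $Q$ exactly. Discarding a fixed fraction of the dimensions costs as much, up to a constant factor, as describing $Q$ itself.

\subsection{Bottlenecks in ReLU networks}

A {\bf ReLU architecture} with $\mathcal N\ge1$ parameters and $V\ge1$ neurons computes numbers $y_1,\dots,y_V$, where $y_i$ is $\sigma$ of an affine function of $x,y_1,\dots,y_{i-1}$. Its outputs are affine functions of $x,y_1,\dots,y_V$. Each coefficient of these affine functions is either a fixed number or a coordinate of $\theta\in\RR^{\mathcal N}$, and a coordinate may be used any number of times. We write $E_\theta$ for the resulting map. The weights may have any size and precision.

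\begin{theorem}\label{bottleneck}
Let $q\ge2$, $d\ge2q$, $1\le r\le d-1$ and $0<\epsilon\le\epsilon'_q$. Suppose that a ReLU architecture has $d-r$ outputs, and that every $Q\in\mathcal P_q$ has $\err(Q,E_\theta)\le\epsilon$ for some $\theta$. Then
$$\mathcal N\left(V+d\log\frac d\epsilon\right)\ge c'_q\,r\,d^{q-1}\log\frac1\epsilon .$$
\end{theorem}

The first group of layers in $\mathcal H_{J_1,N}$, with the downsampling, is such an architecture with $k$ outputs. Since $J_1s<kd$ and $s\ge2$, it satisfies
\begin{equation}\label{sizes}
\mathcal N\le(3s+2)J_1\le4kd,\qquad V\le J_1(d+J_1s)\le k^2d^2 .
\end{equation}
For $k<d$ this gives $\mathcal NV\le4d^6$, which is the source of the degree seven in Theorem \ref{gap}.

\section{Comparisons and Discussion}

The factorization of long filters and its use with downsampling are due to Zhou \cite{Zhou1,Zhou2}. The depth (\ref{theirdepth}) results from using this method to realize $n_q$ linear forms. Later work, such as \cite{Lin,YangZhou,YFZ}, improved the approximation and learning rates of several convolutional architectures in a fixed dimension. Wang and Wu \cite{WangWu} studied the dependence on $d$. They showed that many channels and repeated downsampling give universality at depth $O(\log d)$, and that without downsampling the size of the receptive field forces depth $\Omega(d)$. In the present network a receptive field argument gives only $J_1\ge(d-1)/s$, which is a factor $d$ below the threshold. We know of no earlier determination of the least admissible $J_1$, or of its order.

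Topological obstructions to narrow layers have a long history. DeVore, Howard and Micchelli \cite{DHM} used the Borsuk--Ulam theorem to bound what a single continuous encoder can retain. In our setting this corresponds to a family with one member, and it gives no information when the encoder may depend on $Q$. Hanin and Sellke \cite{Hanin} proved that ReLU networks are not universal if \emph{all} their hidden layers have width at most $d$. The result closest in spirit to Theorem \ref{gap} is that of Wagstaff et al.\ \cite{Wagstaff}. They derived from the Borsuk--Ulam theorem a constant error for encoders of the form $\sum_i\phi(x_i)$ with fewer than $d$ outputs. Their proof uses this additive form, whereas Theorem \ref{law} assumes only continuity.

Choosing from a finite family of linear spaces is the idea behind Temlyakov's nonlinear widths \cite{Temlyakov}, and $\mathcal M_q$ is a relative of this notion for continuous encoders. Maiorov \cite{Maiorov} combined unrestricted outer functions with sign counting in his lower bounds for sums of ridge functions, where the inner maps are linear. Our count in Section \ref{relu} follows the method of Goldberg and Jerrum \cite{GJ}, applied to the fibers of a network instead of its values.

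Three limits of the results should be stated. First, $Q_d$ is not explicit, $c_0$ is very small, and we do not know the least degree that can replace seven. For $q=4,5,6$, a small fixed accuracy and large $d$, Theorem \ref{bottleneck} and (\ref{sizes}) give the weaker conclusion $k\ge c\,d^{(q-3)/3}$. Second, Theorem \ref{law} needs the uniform norm, which is the norm of the approximation theorems in \cite{MSZ}. In $L^p$ with $p<\infty$ one real-valued encoder serves all of $\mathcal P_q$: let it take distinct constant values on small disjoint cubes that almost fill $\BB$. Third, we do not bound the weights in Theorem \ref{upper}, so we make no claim about the generalization analysis of \cite{MSZ}.

\section{Constructing the Network at the Critical Depth}\label{construct}

In our construction the first group of layers passes the whole input through the downsampling. The second group approximates $Q$, and the last layer approximates $f$. We write $\delta_j$ for the unit sequence supported at $j$, and ${\bf 1}$ for a vector of ones.

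\subsection{Passing the input through the downsampling}

The first lemma is due to Zhou \cite{Zhou1,Zhou2}. We include its short proof.

\begin{lemma}\label{long}
Let $W=w^{(n)}*\dots*w^{(1)}$ with filters supported in $\{0,\dots,s\}$, and let $b\in\RR$. On any bounded set of inputs $h$, the map $h\mapsto\sigma(W*h-b{\bf 1})$ is realized by $n$ convolutional layers. Every real sequence supported in $\{0,\dots,M\}$, $M\ge1$, has such a factorization with $n=\lceil M/(s-1)\rceil$.
\end{lemma}

\begin{proof}
Put $B_0=0$ and $B_n=-b$, and take $B_1,\dots,B_{n-1}$ large. Give layer $j$ the bias $B_{j-1}\,w^{(j)}*{\bf 1}-B_j{\bf 1}$, which obeys (\ref{layer}). By induction its pre-activation is $w^{(j)}*\dots*w^{(1)}*h+B_j{\bf 1}$, and this is positive for $j<n$. For the last statement, split $\sum_jW_jz^j$ into real factors of degree at most two. Group them into products of degree $s-1$ or $s$, except possibly the last, and pad with copies of $\delta_0$.
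\end{proof}

\begin{lemma}\label{first}
If $J_1\ge J^*$, the first group can be chosen so that $x\in\BB$ is an affine function of the downsampled layer.
\end{lemma}

\begin{proof}
Let $M=d(d-1)\le J_1s$. For $W$ supported in $\{0,\dots,M\}$, consider
$$\Delta(W)=\det\,(W_{id-j})_{i,j=1}^d .$$
The indices $id-j$ are distinct, so the matrix is the identity when $W=\sum_{i=1}^d\delta_{id-i}$. Hence $\Delta$ is a nonzero polynomial on $\RR^{M+1}$. The sequences for which $\sum_jW_jz^j$ has $M$ distinct real roots and $W_M\ne0$ form a nonempty open set, so one of them has $\Delta(W)\ne0$. Its linear factors can be grouped into $J_1$ filters supported in $\{0,\dots,s\}$. Apply Lemma \ref{long} with $-b$ large. The first $d$ entries of the downsampled layer are then $\sum_jW_{id-j}x_j-b$, $1\le i\le d$, and this affine map is invertible.
\end{proof}

\subsection{Running a narrow network by convolutions}

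The restriction in (\ref{layer}) prevents us from treating interior positions individually. We get around it by carrying one very large entry along with the data.

\begin{lemma}\label{simulate}
Let $k\ge s$ and $L\ge1$, and let $y$ range over a bounded subset of $[0,\infty)^k$. Define $v^{(0)}=0\in\RR^p$ and
$$v^{(l)}=\sigma\big(A_lv^{(l-1)}+A'_ly+\beta_l\big)\in\RR^p,\qquad l=1,\dots,L.$$
Any number of convolutional layers that is at least $6(p+2)^2Lk/(s-1)$ can map $y$ to a vector that contains the entries of $v^{(L)}$ at fixed positions.
\end{lemma}

\begin{proof}
Each step acts on $z=(y,v)$ as $z\mapsto\sigma(Az+\beta)$, where the block of $A$ from $y$ to $y$ is the identity. Let $K-1$ bound the absolute values of the entries of all these matrices. Choose $\Lambda>0$ larger than $\|\beta\|_\infty$ and $(K+1)\|z\|_1$ for all steps and all inputs.

Divide $(\Lambda,y,v)$ into $P=p+2$ slots. Slot $0$ holds $\Lambda$, slot $1$ holds $y$, and each other slot holds one entry of $v$. Index the coordinates by pairs $(j,\mu)$, where $j$ is the slot, $0\le\mu<k$ if $j=1$, and $\mu=0$ otherwise. We abbreviate $(0,0)$ to $0$. In the \emph{layout with spacing} $a\in\{1,P\}$ and origin $o$, coordinate $(j,\mu)$ sits at position $o+2kaj+\mu$, and all other entries are zero.

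Apply Lemma \ref{long} with $W=\delta_{2k}$ and $b=0$, and then one layer with filter $\delta_0$ and bias $(-\Lambda,0,\dots,0)$. This puts $(\Lambda,y,0)$ in the layout with $a=1$ and $o=1$, using at most $4k/(s-1)$ layers.

We now perform one step, changing the spacing from $a$ to $a'$, where $\{a,a'\}=\{1,P\}$, and the origin from $o$ to $o+2kP^2$. The new position of $(i,\nu)$ minus the old position of $(j,\mu)$ is
\begin{equation}\label{difference}
2kP^2+2k(a'i-aj)+(\nu-\mu)\in\{0,\dots,4kP^2\}.
\end{equation}
Since $|\nu-\mu|<k$ and $0\le i,j<P$, this number determines $i$, $j$ and $\nu-\mu$. So two different pairs of coordinates give the same number only if they lie on the same diagonal of the block from $y$ to $y$. For coordinates $\xi,\zeta\ne0$ put
$$\Gamma_{0,0}=K+1,\qquad\Gamma_{0,\zeta}=0,\qquad\Gamma_{\xi,0}=K+\beta_\xi/\Lambda,\qquad\Gamma_{\xi,\zeta}=A_{\xi,\zeta}.$$
The identity matrix is constant along diagonals. Hence there is a sequence $W$ whose value at (\ref{difference}) is $\Gamma_{(i,\nu),(j,\mu)}$ and which vanishes elsewhere.

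Let $h$ be the current layer. At the new position of coordinate $0$, the value of $W*h$ is $(K+1)\Lambda$. At the new position of $\xi\ne0$ it is $K\Lambda+(Az+\beta)_\xi$. At any other position, $\Lambda$ is multiplied by zero or by an entry of $A$, so the value is at most
$$(K-1)\Lambda+(K+1)\|z\|_1\le K\Lambda .$$
Thus $\sigma(W*h-K\Lambda{\bf 1})$ is exactly $(\Lambda,\sigma(Az+\beta))$ in the new layout. By Lemma \ref{long}, the step takes $\lceil4kP^2/(s-1)\rceil\le5P^2k/(s-1)$ layers. The total is at most $6P^2Lk/(s-1)$, and any remaining layers get the filter $\delta_0$ and zero bias.
\end{proof}

\subsection{Deriving the rate}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $y\in[0,\infty)^k$ be the downsampled layer from Lemma \ref{first}. Here $k\ge d\ge s$. Every layer of a network as in Lemma \ref{simulate} can read any affine function of $x$.

Each monomial of $Q$ involves at most $q$ variables. Setting the other variables to zero and using the equivalence of norms, we see that its coefficient is bounded in terms of $q$ alone. Hence $Q$ is a sum of at most $(d+1)^{q-1}$ terms, each of which is a monomial of degree at most $q-1$ times an affine function of norm $O_q(d)$.

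We multiply by the method of Yarotsky \cite{Yarotsky}. If $\psi(u)=1-|2u-1|$ and $\psi_i$ is its $i$-th iterate, then $|u|-\sum_{i=1}^n4^{-i}\psi_i(|u|)$ is within $4^{-n}$ of $u^2$ on $[-1,1]$. Use the identity $uu'=(\frac{u+u'}2)^2-(\frac{u-u'}2)^2$, and truncate to $[-1,1]$ after each multiplication. A product of at most $q$ numbers from $[-1,1]$ is then computed within $2q4^{-n}$ at bounded width and depth $O_q(n)$. Compute the terms of $Q$ one after another, keeping the positive and negative parts of the running sum in two neurons. This gives a network of bounded width $p$ and depth $L=O_q(d^{q-1}n)$, and a linear function $\widehat Q$ of $v^{(L)}$ with
$$\|\widehat Q-Q\|=O_q(d^q4^{-n}).$$

The second group has at least $2Nk/(s-1)$ layers. By Lemma \ref{simulate} it can run this network with $n=\lfloor c_qN/d^{q-1}\rfloor$. If $N\ge C_qd^{q-1}\log d$ with $C_q$ large, we obtain $\widehat Q(x)=a\cdot h(x)$ with $\|\widehat Q-Q\|\le1/N$.

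As in \cite{MSZ}, the last layer is a spline. Extend $f$ by constants outside $[-1,1]$, and let $f_N$ be its piecewise linear interpolant at the multiples of $1/N$. Then $f_N-f(-1)$ is a combination of the $2N+1$ functions $\sigma(u-j/N)$ with $|j|\le N$. Also $1=\sigma(u+3)-\sigma(u+2)$ for $u\ge-2$. So $f_N\circ\widehat Q\in\mathcal H_{J_1,N}$, and
$$\|f_N\circ\widehat Q-f\circ Q\|\le\sup_{\RR}|f_N-f|+|f|_{C^{0,\alpha}}\|\widehat Q-Q\|^\alpha\le2|f|_{C^{0,\alpha}}N^{-\alpha}.$$

If $J_1=J^*$, then $J_1s<d^2$ and $k=d$. The two groups have $O(d^2)$ and $O(dN)$ parameters, and $h(x)$ has $O(dN)$ entries. Since $N\ge d$, the total is $O(dN)$.
\end{proof}

\section{Every Discarded Dimension Is Expensive}\label{cost}

This section proves Theorem \ref{law}. Let $\BB_j$ be the unit ball of $\RR^j$ and $\omega_j$ its volume, with $\omega_0=1$. We use the inequalities
\begin{equation}\label{volumes}
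\omega_j\le\Big(\frac{2\pi e}j\Big)^{j/2},\qquad \omega_j\ge\frac2j\,\omega_{j-1},\qquad\omega_{j_1}\cdots\omega_{j_l}\le l^{j/2}\omega_j\quad(j=j_1+\dots+j_l).
\end{equation}
The first is standard. The second holds because $\BB_j$ contains a double cone over $\BB_{j-1}$. The third holds because a product of $l$ unit balls lies in $\sqrt l\,\BB_j$.

\subsection{Finding directions along the fibers}

The next lemma finds nested affine subspaces, each of which is crossed transversally, on a large set, by short chords of the fibers of the encoder.

\begin{lemma}\label{flag}
Let $1\le r\le d-1$, let $E:\BB\to\RR^{d-r}$ be an encoder, and let $0<\rho\le1/2$. Put $m=\max\{1,\lfloor r/2\rfloor\}$. There are orthonormal vectors $e_1,\dots,e_m$ and a number $t\in[-1/2,1/2]$, with $t=0$ if $r\ge2$, for which the following holds. Put
$$\ell_a(x)=e_a\cdot x-t,\qquad X_a=\{x:\ell_1(x)=\dots=\ell_a(x)=0\}.$$
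Call $(z,u)$ an $a$-pair if
$$z\in X_a,\quad|z|\le\tfrac12,\quad|u|=1,\quad u\perp e_1,\dots,e_{a-1},\quad u\cdot e_a\ge\tfrac12,\quad E(z+\rho u)=E(z-\rho u).$$
Then for $a=1,\dots,m$, the compact set $Z_a$ of points $z$ that occur in an $a$-pair satisfies
$$\vol_{d-a}(Z_a)\ge12^{-d}\omega_{d-a}.$$
\end{lemma}

\begin{proof}
For $|z|\le1/2$ the map $u\mapsto E(z+\rho u)-E(z-\rho u)$ is odd and continuous. By the Borsuk--Ulam theorem \cite{Matousek}, it has a zero on the unit sphere of every subspace of dimension greater than $d-r$. The unit sphere of a space of dimension $j\le d$ is covered by $3^j$ caps $\{e:|e-u|\le1\}=\{e:e\cdot u\ge1/2\}$. So each such cap has normalized measure at least $3^{-d}$.

Let $r\ge2$, $t=0$ and $X_0=\RR^d$, and suppose that $e_1,\dots,e_{a-1}$ have been chosen. Draw $e_a$ uniformly from the unit sphere of $X_{a-1}$. Then draw $z$ uniformly from the ball of radius $1/2$ in $X_{a-1}\cap e_a^\perp$. The law of $(e_a,z)$ is invariant under the orthogonal group of $X_{a-1}$. Hence, given $z$, the vector $e_a$ is uniform on the unit sphere of $X_{a-1}\cap z^\perp$. This space has dimension $d-a>d-r$, so its unit sphere contains a zero $u$, which can be chosen depending on $z$ but not on $e_a$. The event $z\in Z_a$, which is closed in $(e_a,z)$, therefore has probability at least $3^{-d}$. For some value of $e_a$ we get $\vol_{d-a}(Z_a)\ge3^{-d}2^{-d}\omega_{d-a}$.

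Let $r=1$. Draw $e_1$ uniformly from the unit sphere of $\RR^d$ and, independently, $z$ uniformly from $\frac12\BB$. As before, for some $e_1$ the points $z$ that have a zero $u$ with $u\cdot e_1\ge1/2$ form a set of volume at least $6^{-d}\omega_d$. By Fubini's theorem, its section by some hyperplane $e_1\cdot z=t$ with $|t|\le1/2$ has $(d-1)$-dimensional volume at least $6^{-d}\omega_d\ge12^{-d}\omega_{d-1}$.
\end{proof}

\subsection{Bounding small ball probabilities}

A \emph{Gaussian $p$-linear form on $\RR^n$} is a $p$-linear form whose $n^p$ coefficients are independent $N(0,1/n)$ variables. At any one point of $(\BB_n)^p$ such a form is typically $O(n^{-1/2})$. Nevertheless it is very unlikely to stay below a small constant throughout a set of relative volume $\beta^n$.

\begin{lemma}\label{smallball}
For $p\in\NN$ and $0<\beta\le1$ there is a constant $C(p,\beta)$ with the following property. Let $S$ be a Gaussian $p$-linear form on $\RR^n$, let $Z\subset(\BB_n)^p$ be compact with $\vol(Z)\ge\beta^n\omega_n^p$, and let $\varphi:Z\to\RR$ be any function. Then for all $\delta>0$,
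$$\Prob\big\{|S+\varphi|\le\delta\text{ on }Z\big\}\le\big(C(p,\beta)\,\delta\big)^{(n/2)^p}.$$
\end{lemma}

\begin{proof}
The event is a closed set of coefficients, and we may assume $C(p,\beta)\delta\le1$. We use induction on $p$.

For $p=1$ write $S(x)=g\cdot x$, and let $K$ be the convex hull of $Z\cup(-Z)$. Any two vectors $g$ in the event differ by an element of $2\delta K^\circ$, where $K^\circ$ is the polar body. The Blaschke--Santal\'o inequality \cite{Schneider} states that $\vol(K)\vol(K^\circ)\le\omega_n^2$ for a symmetric convex body, so $\vol(K^\circ)\le\beta^{-n}\omega_n$. The density of $g$ is at most $(n/2\pi)^{n/2}$. By (\ref{volumes}) the probability is at most $(2\sqrt e\,\delta/\beta)^n$, and $C(1,\beta)=4/\beta$ works.

Let $p\ge2$. For $x\in\BB_n$ let $Z_x\subset(\BB_n)^{p-1}$ be the section of $Z$ with first argument $x$. By Fubini's theorem, the set
$$Y=\big\{x\in\BB_n:\vol(Z_x)\ge\tfrac12\beta^n\omega_n^{p-1}\big\}$$
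has volume at least $\frac12\beta^n\omega_n\ge(\beta/2)^n\omega_n$. Put $\eta=\beta^2/16$. The points of $\BB_n$ within distance $\eta$ of a subspace of codimension $j\ge n/2$ have volume at most
$$\eta^j\omega_j\omega_{n-j}\le(2\eta)^{n/2}\omega_n<(\beta/2)^n\omega_n .$$
So we can choose $x_1,\dots,x_{\lceil n/2\rceil}\in Y$, each at distance at least $\eta$ from the span of its predecessors. Let $f_1,f_2,\dots$ be their Gram--Schmidt orthonormalization. The forms $S(f_i,\cdot)$ are independent Gaussian $(p-1)$-linear forms, and
$$S(x_i,\cdot)=(x_i\cdot f_i)\,S(f_i,\cdot)+\sum_{j<i}(x_i\cdot f_j)\,S(f_j,\cdot),\qquad x_i\cdot f_i\ge\eta .$$
Condition on $S(f_j,\cdot)$ for $j<i$. By the induction hypothesis, the probability that $|S+\varphi|\le\delta$ on $\{x_i\}\times Z_{x_i}$ is at most $\big(C(p-1,\beta/2)\,\delta/\eta\big)^{(n/2)^{p-1}}$. Multiplying over $i$ proves the lemma with $C(p,\beta)=C(p-1,\beta/2)/\eta$.
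\end{proof}

\subsection{Counting encoders}

\begin{proof}[Proof of Theorem \ref{law}]
We begin with the upper bound. Write $x'=(x_1,\dots,x_{d-r-1})$. For $Q\in\mathcal P_q$, the polynomial $Q(x)-Q(x',0)$ has norm at most $2$. It lies in the span of the monomials of degree at most $q$ that contain one of the last $r+1$ variables. This space has dimension $D\le(r+1)(d+1)^{q-1}$, and its ball of radius $2$ has an $\epsilon$-net with at most $(1+4/\epsilon)^D$ elements $R$. The encoders $x\mapsto(x',R(x))$, with the decoders $(x',u)\mapsto Q(x',0)+u$, give the upper bound.

For the lower bound put $p=q-1$ and $n=\lfloor d/(2p)\rfloor$, so that $2pn\le d\le4pn$.

\emph{Step 1: a random polynomial.} Let $T\in(\RR^{d+1})^{\otimes q}$ have independent $N(0,1/n)$ entries, and put
$$G(x)=\big\langle T,(x,1)^{\otimes q}\big\rangle .$$
Let $\|T\|_*$ be the supremum of $|\langle T,v_1\otimes\dots\otimes v_q\rangle|$ over unit vectors. It is at most twice the maximum over vectors from a $\frac1{2q}$-net of the unit sphere, and there is such a net with at most $(4q+1)^{d+1}$ points. Hence
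$$\Prob\{\|T\|_*>K_0\}\le2(4q+1)^{q(d+1)}e^{-nK_0^2/8}\le\tfrac12$$
for some $K_0$ depending only on $q$. Put $K=q^22^{q/2}K_0$ and $Q=G/K$. When $\|T\|_*\le K_0$, we have $Q\in\mathcal P_q$, and $|\partial_u^2Q|\le1$ on $\BB$ for every unit vector $u$.

\emph{Step 2: from fibers to derivatives.} Fix an encoder $E$ into $\RR^{d-r}$ and $\epsilon\le1/4$. Apply Lemma \ref{flag} with $\rho=\sqrt\epsilon$. The objects it provides do not depend on $T$. Suppose that $\|T\|_*\le K_0$ and $\err(Q,E)\le\epsilon$. For each $a$-pair $(z,u)$, Taylor's formula and (\ref{errdef}) give
$$2\rho\,|\partial_uQ(z)|\le|Q(z+\rho u)-Q(z-\rho u)|+\rho^2\le3\epsilon .$$
Therefore all of the events
$$\mathcal A_a=\big\{|\partial_uG(z)|\le2K\sqrt\epsilon\ \text{ for every $a$-pair }(z,u)\big\},\qquad a=1,\dots,m,$$
occur.

\emph{Step 3: separating the events.} Since $m\le d/2$ and $pn\le d/2$, there are orthonormal vectors $f_{j,i}$, $1\le j\le p$, $1\le i\le n$, that are orthogonal to $e_1,\dots,e_m$. Define $\Pi x=(f_{j,i}\cdot x)_{j,i}\in(\RR^n)^p$. The tensors
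$$\frac{(e_a,-t)}{\sqrt{1+t^2}}\otimes(f_{1,i_1},0)\otimes\dots\otimes(f_{p,i_p},0)$$
are orthonormal, because $t=0$ whenever $m>1$. Splitting $T$ into its components along these tensors and an orthogonal remainder gives
$$G(x)=G_0(x)+\frac1{\sqrt{1+t^2}}\sum_{a=1}^m\ell_a(x)\,S_a(\Pi x).$$
Here $S_1,\dots,S_m$ are Gaussian $p$-linear forms on $\RR^n$, and $G_0,S_1,\dots,S_m$ are independent.

Let $(z,u)$ be an $a$-pair. For $b<a$ the function $\ell_b$ vanishes on the whole line $z+\RR u$. So $\mathcal A_a$ is determined by $G_0,S_a,\dots,S_m$. Since $\ell_a(z)=0$, the term with index $a$ contributes to $\partial_uG(z)$ exactly
$$\frac{u\cdot e_a}{\sqrt{1+t^2}}\,S_a(\Pi z),\qquad\text{where}\quad\frac{u\cdot e_a}{\sqrt{1+t^2}}\ge\frac13 .$$
Choose one $a$-pair above each point of $\Pi Z_a$. Then $\mathcal A_a$ implies that $|S_a+\varphi_a|\le6K\sqrt\epsilon$ on $\Pi Z_a$, for a function $\varphi_a$ determined by $G_0,S_{a+1},\dots,S_m$.

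Each fiber of $\Pi$ in $Z_a$ lies in a unit ball of dimension $d-a-pn$. By Lemma \ref{flag} and (\ref{volumes}),
$$\vol(\Pi Z_a)\ge\frac{12^{-d}\omega_{d-a}}{\omega_{d-a-pn}}\ge(12\sqrt q)^{-d}\omega_n^p\ge\beta^n\omega_n^p,\qquad\beta=(12\sqrt q)^{-4p}.$$
Lemma \ref{smallball} now yields
$$\Prob\{\mathcal A_a\mid G_0,S_{a+1},\dots,S_m\}\le\big(6KC(p,\beta)\sqrt\epsilon\big)^{(n/2)^p}\le\epsilon^{(n/2)^p/4}$$
once $\epsilon$ is small in terms of $q$. Integrating out $S_1,S_2,\dots,S_m$ in this order, we obtain
\begin{equation}\label{oneencoder}
\Prob\big\{\|T\|_*\le K_0\text{ and }\err(Q,E)\le\epsilon\big\}\le\epsilon^{m(n/2)^p/4}.
\end{equation}

\emph{Step 4: the union bound.} Summing (\ref{oneencoder}) over an optimal family gives
$$\tfrac12\le\mathcal M_q(d,r,\epsilon)\,\epsilon^{m(n/2)^p/4}.$$
Since $m(n/2)^p\ge2^{-p}$, for $\epsilon$ small in terms of $q$ it follows that
$$\log\mathcal M_q(d,r,\epsilon)\ge\frac m8\Big(\frac n2\Big)^p\log\frac1\epsilon\ge\frac r{24}\Big(\frac d{8p}\Big)^{p}\log\frac1\epsilon ,$$
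where we used $m\ge r/3$. This is the lower bound.
\end{proof}

\section{Lower Bounds for ReLU Networks}\label{relu}

A small change of the weights can alter the fibers of $E_\theta$ completely, and the weights are unbounded. So we cannot pass to a finite family by rounding them. We count the possible fiber structures at a fixed resolution instead.

For $\tau\in\{0,1\}^V$, replace $\sigma$ at the $i$-th neuron by multiplication by $\tau_i$. All pre-activations and outputs become affine functions of $x$, whose coefficients are polynomials in $\theta$ of degree at most $V+1$. Let $R_\tau(\theta)$ be the polyhedron on which the $i$-th of these pre-activations is nonnegative when $\tau_i=1$ and nonpositive when $\tau_i=0$. The $2^V$ polyhedra $R_\tau(\theta)$ cover $\RR^d$, and on each of them the modified network agrees with $E_\theta$.

\subsection{Bounding the number of fiber structures}

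We need two classical facts. The first is Warren's bound \cite{Warren} in the form given in \cite{GJ}: if $P\ge\mathcal N$, then $P$ polynomials of degree at most $D\ge1$ on $\RR^{\mathcal N}$ have at most $(8eDP/\mathcal N)^{\mathcal N}$ sign vectors in $\{-1,0,1\}^P$. In particular the number is at most $(8eDP)^{\mathcal N}$ for every $P\ge1$. The second is Kellogg's inequality \cite{Kellogg}: $|\nabla Q|\le q^2$ on $\BB$ for all $Q\in\mathcal P_q$.

\begin{lemma}\label{finite}
Consider a ReLU architecture with $1\le k<d$ outputs, and let $0<\epsilon\le1/2$. There is a family $\mathcal E$ of encoders into $\RR^k$ with
$$\log|\mathcal E|\le C_0\,\mathcal N\left(V+d\log\frac d\epsilon\right),$$
where $C_0$ is absolute, such that for every $\theta$ some $E\in\mathcal E$ satisfies
$$\err(Q,E)\le\err(Q,E_\theta)+2q^2\epsilon\qquad\text{for all }q\in\NN\text{ and }Q\in\mathcal P_q .$$
\end{lemma}

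\begin{proof}
Take the closed cubes of a grid of side $\epsilon/\sqrt d$ that meet $(1-\epsilon)\BB$. They have diameter $\epsilon$ and lie in $\BB$, so there are $M\le(2\sqrt d/\epsilon)^d$ of them. Let $\mathcal G(\theta)$ be the set of pairs of cubes $(I,I')$ with $E_\theta(I)\cap E_\theta(I')\ne\emptyset$.

A pair $(I,I')$ belongs to $\mathcal G(\theta)$ if and only if, for some $\tau$ and $\tau'$, the conditions
$$x\in I\cap R_\tau(\theta),\qquad x'\in I'\cap R_{\tau'}(\theta),\qquad E_\theta(x)=E_\theta(x')$$
have a solution. They form a system $A(\theta)\xi\le b(\theta)$ of at most $2V+6d$ linear inequalities in $\xi=(x,x')\in\RR^{2d}$. Its solution set is bounded, so it is nonempty if and only if it has a vertex. This means that some set $F$ of $2d$ rows has $\det A_F\ne0$ and, for every other row $j$,
$$b_j-A_jA_F^{-1}b_F=\frac1{\det A_F}\det\begin{pmatrix}A_F&b_F\\A_j&b_j\end{pmatrix}\ge0 .$$
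Up to a fixed sign, each determinant here is specified by a subset of the rows. Thus $\mathcal G(\theta)$ is determined by the signs of at most $M^2\,4^V\,2^{2V+6d}$ polynomials in $\theta$, each of degree at most $(2d+1)(V+1)$. By Warren's bound, the logarithm of the number of distinct sets $\mathcal G(\theta)$ is at most $C_0\mathcal N(V+d\log(d/\epsilon))$.

For each such set choose one parameter $\theta'$ that produces it, and put the encoder $E(x)=E_{\theta'}((1-\epsilon)x)$ into $\mathcal E$. Given $\theta$, take the member with $\mathcal G(\theta')=\mathcal G(\theta)$. If $E(x)=E(x')$, then cubes containing $(1-\epsilon)x$ and $(1-\epsilon)x'$ form a pair in $\mathcal G(\theta)$. So there are $z,z'\in\BB$ with $E_\theta(z)=E_\theta(z')$, $|z-x|\le2\epsilon$ and $|z'-x'|\le2\epsilon$. Kellogg's inequality gives
$$|Q(x)-Q(x')|\le2\err(Q,E_\theta)+4q^2\epsilon ,$$
and the lemma follows from (\ref{errdef}).
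\end{proof}

\subsection{Deriving the lower bounds}

\begin{proof}[Proof of Theorem \ref{bottleneck}]
Choose $\epsilon'_q$ so that $(1+2q^2)\epsilon\le\min\{\epsilon_q,\sqrt\epsilon\}$ for all $\epsilon\le\epsilon'_q$. The family in Lemma \ref{finite} serves every $Q\in\mathcal P_q$ with accuracy $(1+2q^2)\epsilon$. By Theorem \ref{law},
$$C_0\,\mathcal N\left(V+d\log\frac d\epsilon\right)\ge\log\mathcal M_q\big(d,r,(1+2q^2)\epsilon\big)\ge\frac{c_q}2\,r\,d^{q-1}\log\frac1\epsilon ,$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
Let $1\le J_1<J^*$, and let $E_\theta$ be the map from $x$ to the downsampled layer. Then $k<d$, so (\ref{sizes}) gives $\mathcal N\le4d^2$ and $V\le d^4$. Every function $g$ of the downsampled layer satisfies $\|g-Q\|\ge\err(Q,E_\theta)$.

We first treat $|x|^2$ by the usual argument with linear pieces (compare \cite{Yarotsky}). Some convex set $\BB\cap R_\tau(\theta)$ has volume at least $2^{-V}\omega_d$. On this set $E_\theta$ is affine with fewer than $d$ outputs, so it is constant along some direction. By Fubini's theorem and (\ref{volumes}), the set contains a segment in that direction of length
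$$\lambda\ge2^{-V}\omega_d/\omega_{d-1}\ge2^{1-V}/d .$$
The mean of $|x|^2$ at the endpoints exceeds its value at the midpoint by $\lambda^2/4$. Hence $\err(|\cdot|^2,E_\theta)\ge\lambda^2/8\ge4^{-V}/(2d^2)$, which proves the second bound in (\ref{gapbound}).

For the first bound, apply Lemma \ref{finite} to each of the at most $d^3$ pairs $(s,J_1)$ with $2\le s\le d$ and $1\le J_1<J^*$. Pad the outputs with zeros and take the union of the families. This gives one family $\mathcal E$ of encoders into $\RR^{d-1}$ with
$$\log|\mathcal E|\le3\log d+4C_0d^2\left(d^4+d\log\frac d\epsilon\right)\le C_1\left(d^6+d^3\log\frac1\epsilon\right),$$
where $C_1$ is absolute. Let $c_7$ and $\epsilon_7$ be the constants of Theorem \ref{law} for $q=7$. Fix an absolute $\epsilon\in(0,1/2]$ with $99\epsilon\le\epsilon_7$ and $c_7\log\frac1{99\epsilon}>2C_1$. Then fix an integer $d_0\ge14$ with $d_0^3\ge\log(1/\epsilon)$. For $d\ge d_0$,
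$$\log|\mathcal E|\le2C_1d^6<\log\mathcal M_7(d,1,99\epsilon).$$
So some $Q_d\in\mathcal P_7$ has $\err(Q_d,E)>99\epsilon$ for all $E\in\mathcal E$. Since $2q^2=98$, Lemma \ref{finite} gives $\err(Q_d,E_\theta)>\epsilon$ for all the pairs $(s,J_1)$ and all $\theta$.

For $d<d_0$ take $Q_d(x)=|x|^2$. The theorem holds with $c_0=\min\{\epsilon,\,4^{-d_0^4}/(2d_0^2)\}$.
\end{proof}

\end{document}
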